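# Inclusion of Nested Markov Models Is Decidable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equality constraints that a hidden variable directed acyclic graph (DAG) places on its observed margin are collected in the nested Markov model of an acyclic directed mixed graph (ADMG). Each constraint is an independence that appears after dividing by certain conditional distributions, an operation called fixing. Existing theory describes the result of a fixing only when the graph permits it. It therefore does not say whether the constraints of one graph hold in the model of another.

We extend graphical fixing to an arbitrary vertex and an arbitrary conditioning set, and prove that separation in the resulting graph is sound and complete for independence after any sequence of such divisions. We also show that $O(|V|^3)$ constraints of an ADMG with vertex set $V$ suffice to compare it with any other. Together these results give a deterministic graphical algorithm that decides, in time $O(|V|^6)$, whether one nested Markov model is contained in another for all finite state spaces.

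## 1 INTRODUCTION

DAG models owe much of their usefulness to d-separation, which reads from the graph exactly those independences that the model implies. When some variables are hidden, the observed margin obeys further equalities, first noticed by Robins [12] and by Verma and Pearl [19], and derived systematically by Tian and Pearl [17]. These *generalized independences* define the *nested Markov model* $\mathcal P_n(\mathcal G)$ of an ADMG $\mathcal G$ [11]. For discrete variables there are no other equality constraints [3].

Shpitser, Evans and Richardson [14] showed that maximal arid graphs represent every nested model and parameterize its Gaussian part, and proposed these graphs as a space for causal discovery. Searching such a space requires knowing how its models are ordered, that is, when

$$\mathcal P_n(\mathcal H)\subseteq\mathcal P_n(\mathcal G).$$

Inclusion determines whether one graph can be tested as a submodel of another, and whether a graph that is not the true one will nevertheless fit the data. For DAGs it is the basis of consistent greedy search [1]. Equivalence, which is posed as an open problem in [14], is the special case of mutual inclusion.

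For ordinary Markov models, inclusion is decided by checking the independences of $\mathcal G$ by m-separation in $\mathcal H$, and fast equivalence tests are known [7]. For nested models there are two obstacles. First, a constraint of $\mathcal G$ is stated after fixings that are valid in $\mathcal G$. These are usually invalid in $\mathcal H$, whose Markov property then says nothing about them. Second, $\mathcal G$ can have exponentially many constraints.

Earlier approaches are numerical or Gaussian. The equivalence classes on four vertices were found by computation [15]. The closest result to ours is due to van Ommen [18], who gives a randomized polynomial time test for inclusion of the algebraic models of bow-free linear structural equations. Through [14] this yields a necessary condition for nested inclusion. The same Gaussian parameterization has been used to check identification formulas [5]. To our knowledge, no procedure was known that decides nested inclusion for all finite state spaces at once.

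In this paper we remove both obstacles. We define a graphical operation corresponding to division by $p(x_c\mid x_A)$ for *any* $c$ and $A$. We prove that an independence holds after a sequence of such divisions, throughout $\mathcal P_n(\mathcal H)$, if and only if it is a separation in the transformed graph (Theorem 16). This does for generalized independences what d-separation does for ordinary ones. We then construct a short list of constraints for each $\mathcal G$ (Theorem 19), and obtain a polynomial time test for inclusion (Theorem 20).

Invalid fixings create undirected edges, so we work with chain graphs [6] that have hidden variables. Our graphs, and our rule for removing a vertex, are variants of those of Sadeghi [13], and the treatment of a hidden parent follows [2]. Generating undirected interactions by selection goes back to Lauritzen [8]. The use of composition to shorten a Markov property is familiar for ordinary independence [9].

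The paper proceeds as follows. Section 2 introduces the graphs, and Section 3 reviews nested models and defines arbitrary fixings. Section 4 develops the graphical calculus and proves it complete. Section 5 constructs the short list of constraints, which leads to the inclusion test in Section 6. Examples are given in Section 7 and a discussion in Section 8.

## 2 PRELIMINARIES

Each variable $X_v$, $v\in V$, takes finitely many values, and distributions are strictly positive unless we say otherwise. We do not fix the state spaces. A model contains distributions on all finite product spaces, so inclusion of models means inclusion for every choice of state spaces.

A *mixed graph* $\Gamma$ has *lines* ($-$), *arrows* ($\to$) and *arcs* ($\leftrightarrow$). An arc may be a loop $v\leftrightarrow v$, and every endpoint of an arc is required to have a loop. No cycle of lines and forward arrows may contain an arrow. A *chain graph* has no arcs. An ADMG has no lines; we leave its loops implicit.

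We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for parents and children. We write $\mathrm{ne}(v)$ and $\mathrm{sib}(v)$ for the other vertices joined to $v$ by a line or an arc respectively. For a set $R$, $\mathrm{pa}(R)=\bigcup_{v\in R}\mathrm{pa}(v)$, which may meet $R$.

The *blocks* of $\Gamma$ are its connected components under lines. The *districts* of a set $W$ are the components of the induced subgraph $\Gamma_W$ under lines and arcs. The set $\mathrm{ant}(B)$ consists of $B$ and all vertices from which $B$ can be reached along lines and forward arrows. A set $W$ is *anterior* if $\mathrm{ant}(W)=W$.

For a district $\Delta$ of an anterior set $W$, put

$$S(\Delta)=\mathrm{pa}(\Delta)\cup\{v\in\Delta: v\text{ has a loop}\}.$$

The undirected graph $F(W)$ has the vertices of $W$ and one further vertex $z_\Delta$ for each district. It has an edge for each line or arrow within $W$, and an edge from $z_\Delta$ to each member of $S(\Delta)$.

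**Definition 1.** Let $B_1,B_2,C$ be disjoint. We say $C$ *separates* $B_1$ from $B_2$ in $\Gamma$ if every path between them in $F(\mathrm{ant}(B_1\cup B_2\cup C))$ meets $C$.

This is the moralization criterion for chain graphs [6], and m-separation for ADMGs [10].

A *realization* of $\Gamma$ is a chain graph $K$ obtained by deleting the arcs and adding *sources*. A source is a new vertex with only outgoing arrows, any two of whose children, equal or distinct, are joined by an arc in $\Gamma$. The *canonical realization* $K(\Gamma)$ has one source for each arc, loops included, pointing to the ends of that arc.

For anterior $W$, let $\widetilde W$ be $W$ together with the sources that have a child in $W$. The children in $W$ of such a source lie in a single district, to which we say the source *belongs*. The *scopes* of $\widetilde W$ are its singletons, its pairs joined by an edge of $K$, and the sets $\mathrm{pa}_K(\tau)$ for its blocks $\tau$. In $K(\Gamma)$ the following is immediate.

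> (∗) If $\Delta$ has no sources, it is a single block and $S(\Delta)$ is a scope. Otherwise every block $\tau\subseteq\Delta$ has a source as a parent, the scopes $\mathrm{pa}_K(\tau)$ connect all the sources of $\Delta$, and the vertices of $W$ that share a scope with one of these sources are exactly those of $S(\Delta)$.

**Proposition 2.** *$C$ separates $B_1$ from $B_2$ if and only if it separates each $b_1\in B_1$ from each $b_2\in B_2$.*

*Proof.* By (∗), separation in $\Gamma$ agrees with separation in $K(\Gamma)$. In a chain graph, the moralization criterion is equivalent to the absence of an active trail from a vertex of $B_1$ to a vertex of $B_2$, and whether a trail is active depends only on $C$ [16]. □

## 3 NESTED MARKOV MODELS

Let $\mathcal G$ be an ADMG. A *kernel* on $R\subseteq V$ is a positive function $q(x_R\mid x_{V\setminus R})$ that sums to one over $x_R$. Summing out $x_T$ gives a kernel $\Sigma_Tq$ on $R\setminus T$. Given a topological order of $\mathcal G_R$, let $\mathrm{pre}(v)$ be the predecessors of $v$ in $R$, and for $D\subseteq R$ define the kernel

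$$q[D]=\prod_{v\in D}q(x_v\mid x_{\mathrm{pre}(v)},x_{V\setminus R}).$$

A vertex of $R$ is *childless* if it has no child in $R$. We use the recursive form of the nested model [4], which is equivalent to the definition by valid fixings [11].

**Definition 3.** A kernel $q$ on $R$ is *nested* if $R=\emptyset$ or one of the following holds.

(i) $R$ is a single district, $q$ depends only on $x_{R\cup\mathrm{pa}(R)}$, and $\Sigma_vq$ is nested for every childless $v$.

(ii) $R$ has several districts, and $q$ is a product of nested kernels on them.

The model $\mathcal P_n(\mathcal G)$ consists of the nested kernels on $V$.

**Lemma 4.** *If $q$ is nested, then it depends only on $x_{R\cup\mathrm{pa}(R)}$, and $\Sigma_vq$ is nested for every childless $v$. For any topological order, $q$ is nested if and only if $q[D]$ is nested for every district $D$ of $R$.*

*Proof.* Let $q=\prod_Dr_D$ be nested. A childless $v$ appears only in the factor of its own district, which gives the first statement. Summing out variables in reverse order shows that the conditional of $v\in D$ given its predecessors is a ratio of consecutive margins of $r_D$. Hence $q[D]=r_D$. The converse holds because $q=\prod_Dq[D]$ for every kernel. □

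**Theorem 5** ([11, 3])**.** *The positive margins of a hidden variable DAG with latent projection $\mathcal H$ lie in $\mathcal P_n(\mathcal H)$. For each finite observed state space, every polynomial that vanishes on the margins of this DAG vanishes on $\mathcal P_n(\mathcal H)$.*

The hidden variables here are unrestricted. Margins that use finite hidden variables and positive kernels are dense among all margins, so the second statement holds for them too.

### 3.1 Fixing an Arbitrary Vertex

**Definition 6.** Let $c\in V$ and $A\subseteq V\setminus\{c\}$. To *fix $c$ given $A$* in $p$ is to form

$$\phi_{c|A}(p)(x)=\frac{\pi(x_c)\,p(x)}{p(x_c\mid x_A)}=\pi(x_c)\,p(x_A)\,p(x_{V\setminus(A\cup\{c\})}\mid x_A,x_c),\tag{1}$$

where $\pi$ is a positive distribution. For a sequence $\sigma$ of fixings and a set $\mathcal F$ of distributions, $\sigma(\mathcal F)$ is the set of all results, over all $p\in\mathcal F$ and all choices of the $\pi$'s. A *generalized independence* is a statement that $X_{B_1}\perp\!\!\!\perp X_{B_2}\mid X_C$ after $\sigma$. It *holds on* $\mathcal F$ if the independence holds throughout $\sigma(\mathcal F)$.

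No graph appears in this definition. We identify a kernel $q$ on $R$ with the distributions $q\prod_{v\notin R}\pi_v$. Then $\Sigma_uq$ results from fixing $u$ given $V\setminus\{u\}$. Likewise $q[D]$ results from fixing each $c\in R\setminus D$ given $\mathrm{pre}(c)\cup(V\setminus R)$.

## 4 A COMPLETE CALCULUS FOR FIXING

The main result of this section is that every fixing has a graphical counterpart that loses no independences and creates none.

Section 4.1 associates a large and a small model with each mixed graph, and Section 4.2 shows that separation describes the independences of both. Sections 4.3 and 4.4 show that marginalization and fixing keep us within the large model, while still approximating all of the small one. Section 4.5 combines these facts.

### 4.1 Two Models for a Mixed Graph

A *law* of a chain graph $K$ is a product, over its blocks $\tau$, of kernels $\Psi_\tau/N_\tau$, where $N_\tau(x_{\mathrm{pa}_K(\tau)})=\sum_{x_\tau}\Psi_\tau$. Here $\Psi_\tau$ is a product of positive *potentials*. Each potential depends on a set $C\subseteq\tau\cup\mathrm{pa}_K(\tau)$ that meets $\tau$, and every member of $C\cap\tau$ is adjacent to all other members of $C$.

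The law is *pairwise* if it has just one potential for each vertex and one for each edge. The potential of an arrow belongs to the block that the arrow enters.

**Definition 7.** $\mathcal M(\Gamma)$ is the set of margins on $V$ of laws of realizations of $\Gamma$. Its subset $\mathcal M_2(\Gamma)$ consists of the margins of pairwise laws of $K(\Gamma)$.

For an ADMG $\mathcal H$, Theorem 5 gives $\mathcal M_2(\mathcal H)\subseteq\mathcal M(\mathcal H)\subseteq\mathcal P_n(\mathcal H)$.

For a positive distribution $r$, we write $r\in\mathrm{cl}\,\mathcal F$ if there are $p_j\in\mathcal F$, on state spaces containing those of $r$, with $p_j(x)\to r(x)$ at every state $x$ of $r$. The mass on the additional states then tends to zero, so all margins converge as well. Hence an independence that holds throughout $\mathcal F$ holds throughout $\mathrm{cl}\,\mathcal F$. Moreover $\mathrm{cl}\,\mathrm{cl}\,\mathcal F=\mathrm{cl}\,\mathcal F$, and (1) gives

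$$\phi_{c|A}(\mathrm{cl}\,\mathcal F)\subseteq\mathrm{cl}\,\phi_{c|A}(\mathcal F).\tag{2}$$

The next lemma lets us replace $1/N_\tau$ by any smaller function of the parents, at the price of additional states.

**Lemma 8.** *Take pairwise potentials on a chain graph $K$, and positive functions $g_\tau(x_{\mathrm{pa}_K(\tau)})$ with $g_\tau N_\tau\le1$. After adding 'failure' states to each variable, there is a limit of pairwise laws of $K$, not necessarily positive, under which each block behaves as follows. If no parent has failed, the block takes an original value $x_\tau$ with probability $g_\tau\Psi_\tau$. With the remaining probability, or if a parent has failed, all its vertices fail.*

*Proof.* Treat the blocks in topological order. Give each vertex of $\tau$ a failure state $\bot_y$ for every value $y$ of $X_{\mathrm{pa}_K(\tau)}$, failures included. Extend the potential of a line by $1$ at each $(\bot_y,\bot_y)$. Extend that of an arrow $w\to v$ by $1$ at each $(y_w,\bot_y)$. All other new entries of the edge potentials are zero.

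At one vertex of $\tau$, give $\bot_y$ the weight $1/g_\tau(y)-N_\tau(y)$ if $y$ contains no failure, and weight $1$ otherwise. At the other vertices give it weight $1$.

The block is connected and every parent has an arrow into it. So when the parents equal $y$, the only possible configuration containing a failure is the constant $\bot_y$. The normalizer is $1/g_\tau(y)$, or $1$ if a parent has failed, and the block behaves as claimed. Since all normalizers are positive, replacing the zeros by $\eta\downarrow0$ exhibits this law as a limit of pairwise laws. □

Failures spread along lines and arrows. So if $W=\mathrm{ant}(O)$ and nothing in $O$ has failed, then nothing in $\widetilde W$ has failed. A configuration of $\widetilde W$ without failures has probability

$$\prod_{\tau\subseteq\widetilde W}g_\tau\Psi_\tau.\tag{3}$$

### 4.2 Separation

Let $\overline F(W)$ be $F(W)$ with each $S(\Delta)$ made complete. After deleting any subset of $W$, the two graphs have the same components.

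**Lemma 9.** *Take a law of a realization of $\Gamma$ and an anterior set $W$. Let $X_{z_\Delta}$ be the tuple of sources belonging to $\Delta$, or a constant if there are none. The joint law of $X_W$ and the $X_{z_\Delta}$ is a product of positive functions of cliques of $\overline F(W)$.*

*Proof.* This law is the product of the kernels of the blocks in $\widetilde W$. Children of sources have loops. Hence the law of a source, a normalizer, or a potential involving a source depends only on $S(\Delta)\cup\{z_\Delta\}$ for one $\Delta$. In any other potential, two variables are either joined by a line or an arrow, or are both parents of the block. □

**Proposition 10.** *If $C$ separates $B_1$ from $B_2$ in $\Gamma$, then $X_{B_1}\perp\!\!\!\perp X_{B_2}\mid X_C$ throughout $\mathcal M(\Gamma)$. Otherwise this independence fails for some member of $\mathcal M_2(\Gamma)$.*

*Proof.* The first statement follows from Lemma 9.

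For the second, let $W=\mathrm{ant}(B_1\cup B_2\cup C)$. By (∗) there is a sequence of distinct vertices of $\widetilde W\setminus C$, running from $B_1$ to $B_2$, in which consecutive vertices share a scope. Take binary variables, and start with all potentials and all $g_\tau$ equal to one. For each consecutive pair $u,w$, multiply one potential or $g_\tau$ whose scope contains the pair by $1+\mathbb 1\{x_u=x_w\}$. Scale the $g_\tau$ by small constants and apply Lemma 8.

By (3), given that $B_1\cup B_2\cup C$ has no failure, the sequence is a Markov chain with correlated ends, and it is independent of $X_C$. The required independence would survive this restriction of the state spaces, so it fails. It then fails for nearby pairwise laws too. □

### 4.3 Removing a Vertex

**Definition 11.** The graph $\Gamma-m$ is obtained by adding the following edges, where absent, and then deleting $m$:

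- lines between the members of $\mathrm{ne}(m)$;
- arrows from $\mathrm{pa}(m)$ to $\mathrm{ne}(m)\cup\mathrm{ch}(m)$, and from $\mathrm{ne}(m)$ to $\mathrm{ch}(m)$;
- arcs, including loops, between the members of $\mathrm{ch}(m)$;
- if $m$ has a loop, arcs, including loops, from each member of $\mathrm{ne}(m)\cup\mathrm{ch}(m)$ to each member of $\mathrm{ne}(m)\cup\mathrm{ch}(m)\cup\mathrm{sib}(m)$.

New lines stay within a block and new arrows respect the order of the blocks, so $\Gamma-m$ is a mixed graph. Let $\mathcal F_{-m}$ denote the margins of members of $\mathcal F$ on $V\setminus\{m\}$.

**Lemma 12.** *$\mathcal M(\Gamma)_{-m}\subseteq\mathcal M(\Gamma-m)$ and $\mathcal M_2(\Gamma-m)\subseteq\mathrm{cl}\,(\mathcal M_2(\Gamma)_{-m})$.*

*Proof.* Take a law of a realization $K$. Let $\tau$ be the block of $m$, and let $B=\mathrm{ne}(m)\cup\mathrm{pa}_K(m)$. The potentials of $\tau$ that involve $m$ depend only on $B\cup\{m\}$. Summing their product over $x_m$ gives a function of $x_B$. Let the sources that point to $m$ also point to $\mathrm{ne}(m)\cup\mathrm{ch}(m)$. This function is then an allowed potential of $\tau\setminus\{m\}$, unless $\tau=\{m\}$, in which case the block disappears.

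The remaining factor of the kernel of $\tau$ is a conditional distribution of $X_m$ given $X_B$. Represent it as $X_m=f(X_B,E)$, where $E$ is a new finite source pointing to $\mathrm{ch}(m)$, and substitute $f$ for $x_m$ in the later blocks. If a potential of a later block involves $m$, then all its variables in that block are children of $m$. These now have $B$ and $E$ as parents, so the potential is still allowed. The new arcs make the resulting chain graph a realization of $\Gamma-m$. This proves the first inclusion.

For the second, take a pairwise law of $K(\Gamma-m)$. Keep the sources and potentials of all vertices and edges already present in $\Gamma$. Let $E$ collect the sources of new arcs within $\mathrm{ch}(m)$. Store the source of any other new arc within $\mathrm{ne}(m)\cup\mathrm{ch}(m)$ as a component of the source of the loop at $m$. Each remaining new arc has an end $s\in\mathrm{sib}(m)$. Store its source in the source of $m\leftrightarrow s$, and put its potential at $s$ on the arrow from that source to $s$.

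Now let $X_m=(Y,E)$, where $Y$ ranges over the values of $X_B$ and $B$ is computed in $K(\Gamma)$. Give the edge between $m$ and $w\in B$ the potential $\mathbb 1\{y_w=x_w\}$. The potentials of new edges not yet placed are of two kinds.

- Those belonging to the block of $\mathrm{ne}(m)$ are functions of $y$. Their product, times the law of $E$, becomes the vertex potential of $m$.
- Those on arrows into $t\in\mathrm{ch}(m)$ are functions of $(y,e,x_t)$. Their product becomes the potential of $m\to t$.

Summing over $X_m$ recovers the given law. All normalizers are positive, so we may replace the zeros by $\eta\downarrow0$. □

### 4.4 Fixing in a Graph

By (1), fixing can be carried out by drawing a sample from $p$, replacing $X_c$, and redrawing whatever is dependent on $X_c$ given $X_A$. The next definition draws this process as a graph.

**Definition 13.** Let $W=\mathrm{ant}(A\cup\{c\})$, and let $U$ be the component of $c$ in $F(W)$ after deleting $A$. A district $\Delta$ of $W$ is *affected* if $z_\Delta\in U$. Build $\Gamma^+$ as follows.

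(a) Take $\Gamma_W$, with its loops, and rename each $u\in U\cap W$ as $u^\circ$.

(b) Add the members of $U$ as new vertices. For each edge of $F(W)$ between $u\in U\setminus\{c\}$ and $w$, add $u-w$ if $w\in U\setminus\{c\}$, and add $w\to u$ if $w\in A\cup\{c\}$.

(c) Add $V\setminus W$ with all its edges, letting arrows out of $U\cap W$ start at the new vertices. Replace each arc between $v\notin W$ and an affected district $\Delta$ by $z_\Delta\to v$.

The graph $\phi_{c|A}(\Gamma)$ is obtained from $\Gamma^+$ by removing first the $z_\Delta$ and then the $u^\circ$, in any fixed order, using Definition 11.

A vertex of $U\cap W$ with a loop lies in an affected district, so the new vertices have no arcs. No edge other than an arc leads from a later part of the construction back to an earlier one. Hence $\Gamma^+$ is a mixed graph, and $\phi_{c|A}(\Gamma)$ is a mixed graph on $V$. It can be computed in time $O(|V|^3)$, since there are $O(|V|)$ removals and each costs $O(|V|^2)$.

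**Lemma 14.** *$\phi_{c|A}(\mathcal M(\Gamma))\subseteq\mathcal M(\phi_{c|A}(\Gamma))$.*

*Proof.* We may use $\overline F(W)$ in place of $F(W)$ in step (b), because removing the $z_\Delta$ creates the extra edges anyway.

Take a law of a realization, with margin $p$. By Lemma 9, $X_U$ is independent of the other variables of $F(W)$ given $X_A$. By (1), the following process therefore generates $\phi_{c|A}(p)$.

1. Draw $X_{\widetilde W}$ from the given law.
2. Draw a new $X_c$ from $\pi$.
3. Draw a new $X_{U\setminus\{c\}}$ from its conditional law given $X_A$ and the new $X_c$.
4. Draw the remaining sources and blocks from their original kernels, using the new values on $U$.

By Lemma 9, the conditional law in step 3 is proportional to a product of potentials allowed by (b). In step 4, a child of a source belonging to an affected $\Delta$ had an arc into $\Delta$, so it now has $z_\Delta$ as a parent. All other arcs needed by the sources are retained. The process thus defines a member of $\mathcal M(\Gamma^+)$, and Lemma 12 completes the proof. □

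In this process the old and new copies of $U$ share their parameters, which might produce independences that the graph does not show. We rule this out by giving each variable two sets of states, the second of them rare. The margin $p(x_A)$ sees only the common states. Conditioning on a rare value of $X_c$ forces all of $U$ into the rare states, where we are free to choose unrelated parameters.

**Lemma 15.** *$\mathcal M_2(\phi_{c|A}(\Gamma))\subseteq\mathrm{cl}\,\phi_{c|A}(\mathcal M_2(\Gamma))$.*

*Proof.* By Lemma 12, it suffices to approximate the margin on $V$ of a pairwise law $r$ of $K(\Gamma^+)$. We work in $K=K(\Gamma)$. Let $\widetilde U$ consist of $U\cap W$ and the sources belonging to affected districts.

*The old factors.* Give a single state to each source whose arc was replaced in step (c). The part of $r$ on the copy (a) and its sources is then a pairwise law of $K_{\widetilde W}$. Write it as a product of *factors*, namely its potentials and the functions $g_\tau=1/N_\tau$. Each factor has a scope. Call the factor *active* if its scope meets $\widetilde U$, and let $k$ be the number of active factors. By (∗) and the definition of $U$, the active scopes lie in $\widetilde U\cup A$ and connect $\widetilde U$.

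*The new factors.* Under $r$, the law of the new $X_{U\setminus\{c\}}$ given $X_A$ and $X_c$ is proportional to a product of vertex and edge potentials $\chi$. If an affected $\Delta$ has sources, let each of them stand for $z_\Delta$. If it has none, then $z_\Delta$ has no children, and summing it out leaves one function $\chi$ of $S(\Delta)$. By (∗), each $\chi$ is now a function of the variables in some active scope. Assign it to a factor with that scope.

*Combining them.* Give each member of $\widetilde U$ the disjoint union of its *old* and *new* states. The new states of a source of $\Delta$ are those of $z_\Delta$. For small $\delta>0$, extend each active factor to take

- its original value, if all its arguments in $\widetilde U$ are old;
- $\delta$ times the product of its assigned $\chi$'s, if these arguments are all new and any sources among them are equal;
- the value $\delta^{k+1}$ otherwise.

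If a block has no parent in a new state, then $g_\tau N_\tau=1+O(\delta)$, because each additional term of $N_\tau$ contains a vertex potential of order $\delta$. If it has such a parent, then $g_\tau=O(\delta)$ and $N_\tau=O(1)$. After multiplying each $g_\tau$ by a constant $1-O(\delta)$, we therefore have $g_\tau N_\tau\le1$.

Outside $\widetilde W$, use the potentials of $r$, extended by $1$ to old states of $\widetilde U$, and take $g_\tau=1/N_\tau$. The potential of $z_\Delta\to v$ goes on one arrow from a source of $\Delta$ to $v$, and any other such arrow gets potential $1$. Let $p_\delta$ be the law supplied by Lemma 8.

*The limit.* By (3), with probability $1-O(\delta)$ nothing in $\widetilde W$ fails and all of $\widetilde U$ is old. In particular $p_\delta(x_A)\to r(x_A)$.

Now condition on a value $x_A$ without failures and on a new value $x_c$. Nothing in $\widetilde W$ has failed, so (3) applies. Suppose some member of $\widetilde U$ is old, or two sources of one affected district differ. By connectivity, some active factor then equals $\delta^{k+1}$, so the configuration has weight $O(\delta^{k+1})$. Every other configuration has weight

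$$(1-O(\delta))\,\delta^k\prod\chi\,\prod(\text{inactive factors}).$$

The last product is proportional to the law under $r$ of $\widetilde W\setminus(\widetilde U\cup A)$ given $x_A$. The product of the $\chi$'s is proportional to the law of the new copy given $x_A$ and $x_c$. On these configurations the blocks outside $\widetilde W$ have the same kernels as under $r$. Hence, on the variables of $V$,

$$p_\delta(\,\cdot\mid x_A,x_c)\to r(\,\cdot\mid x_A,x_c).$$

Finally, $X_c\perp\!\!\!\perp X_A$ under $r$. Let $\pi$ tend to the law of $X_c$ under $r$, and replace $p_\delta$ by a sufficiently close pairwise law. Then (1) converges to $r(x)$ at every state of $r$. □

### 4.5 Separation After Fixing Is Sound and Complete

For a sequence $\sigma$ of fixings, let $\sigma(\mathcal H)$ be the result of applying Definition 13 repeatedly.

**Theorem 16.** *Let $\mathcal H$ be an ADMG and $\sigma$ any sequence of fixings. Then $X_{B_1}\perp\!\!\!\perp X_{B_2}\mid X_C$ holds throughout $\sigma(\mathcal P_n(\mathcal H))$ if and only if $C$ separates $B_1$ from $B_2$ in $\sigma(\mathcal H)$.*

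*Proof.* Suppose the separation holds. By Lemma 14 and Proposition 10, the independence holds throughout $\sigma(\mathcal M(\mathcal H))$. For given state spaces and $\pi$'s, it is a system of rational identities in $p$ whose denominators do not vanish at positive distributions. Theorem 5 extends it to $\mathcal P_n(\mathcal H)$.

Conversely, Lemma 15, (2) and induction give

$$\mathcal M_2(\sigma(\mathcal H))\subseteq\mathrm{cl}\,\sigma(\mathcal M_2(\mathcal H))\subseteq\mathrm{cl}\,\sigma(\mathcal P_n(\mathcal H)).$$

An independence that holds throughout $\sigma(\mathcal P_n(\mathcal H))$ therefore holds throughout $\mathcal M_2(\sigma(\mathcal H))$. By Proposition 10 it is a separation. □

By Theorem 5, the same criterion is sound and complete for the margins of any hidden variable DAG with latent projection $\mathcal H$.

## 5 A SHORT LIST OF CONSTRAINTS

Definition 3 branches over all childless vertices, so it can involve exponentially many kernels. We now show that a cubic number is enough for our purpose.

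Call $\mathcal F$ *compositional* if, for every sequence $\sigma$ of fixings, $X_{B_1}\perp\!\!\!\perp X_{B_2}\mid X_C$ holds throughout $\sigma(\mathcal F)$ whenever $X_{b_1}\perp\!\!\!\perp X_{b_2}\mid X_C$ does for all $b_1\in B_1$ and $b_2\in B_2$. By Theorem 16 and Proposition 2, every $\mathcal P_n(\mathcal H)$ is compositional.

For the rest of this section, all graphical terms refer to an ADMG $\mathcal G$. A set $T$ of childless vertices of $R$ is *admissible* for a kernel $q$ on $R$ if $\Sigma_tq$ is nested for every $t\in T$. By Lemma 4, $\Sigma_{T'}q$ is then nested for every non-empty $T'\subseteq T$. We always compute $q[D]$ in an order that puts $T$ last.

**Lemma 17.** *Let $T$ be admissible for a kernel $q$ on $R$.*

*(i) If $u\notin T$ is childless, then $T$ is admissible for $\Sigma_uq$.*

*(ii) If $T$ is non-empty and lies in a district $D$, then $T$ is admissible for $q[D]$, and $q$ is nested if and only if $q[D]$ is.*

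*(iii) If $T$ meets several districts, then $q$ is nested if and only if the vectors $X_{T\cap D}$, for the districts $D$, are mutually independent given $X_{V\setminus T}$.*

*Proof.* Part (i) follows from Lemma 4, since $\Sigma_t\Sigma_uq=\Sigma_u\Sigma_tq$.

For (ii), let $t\in T$. As $T$ comes last, $q[D]=(\Sigma_Tq)[D\setminus T]\cdot q(x_T\mid x_{V\setminus T})$. Hence $\Sigma_t(q[D])=(\Sigma_tq)[D\setminus\{t\}]$. This is nested, because $D\setminus\{t\}$ is a union of districts of $R\setminus\{t\}$. For any other district $D'$, the kernel $q[D']=(\Sigma_tq)[D']$ is nested too. Now apply Lemma 4.

For (iii), if $q$ is nested then each $x_t$ occurs only in the factor of its own district, which gives the independence. Conversely, the independence gives $q[D]=(\Sigma_{T\setminus D}\,q)[D]$ for every district $D$. This is nested because $T\setminus D\ne\emptyset$. □

A *derived kernel* is obtained from $p$ by a given sequence of the operations $\Sigma_u$, with $u$ childless, and $[D]$, with $D$ a district. We say it has a property *on* $\mathcal F$ if it has that property for every $p\in\mathcal F$.

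**Lemma 18.** *Let $\mathcal F$ be compositional and $q$ a derived kernel on $R$. If a set $T$ with $|T|=3$ is admissible for $q$ on $\mathcal F$, then $q$ is nested on $\mathcal F$.*

*Proof.* We use induction on $|R|$. There are three cases.

Suppose $T$ meets several districts, and let $s,t\in T$ lie in different ones. Summing out the third member of $T$ gives a nested kernel, so $X_s\perp\!\!\!\perp X_t\mid X_{V\setminus T}$. By composition, $X_{T\cap D}\perp\!\!\!\perp X_{T\setminus D}\mid X_{V\setminus T}$ for each district $D$, and Lemma 17(iii) applies.

Suppose $T$ lies in a district $D\ne R$. Then Lemma 17(ii) and induction apply.

Finally, suppose $R$ is a single district, and put $J=V\setminus(R\cup\mathrm{pa}(R))$. For $t\in T$, both $\Sigma_Tq$ and $\Sigma_{T\setminus\{t\}}q$ are nested, so neither depends on $x_J$. Thus $X_t\perp\!\!\!\perp X_J\mid X_{V\setminus(T\cup J)}$. By composition the same holds with $X_T$ in place of $X_t$, so $q$ does not depend on $x_J$. For childless $u$, the kernel $\Sigma_uq$ is nested by assumption if $u\in T$, and by Lemma 17(i) and induction otherwise. This verifies Definition 3(i). □

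The following procedure outputs generalized independences. It uses only $\mathcal G$ and the sequence of operations that defines $q$.

**Procedure** LIST$(q,R,T)$.

1. If $R=\emptyset$ or $|T|=3$, stop.
2. Otherwise, if $T=\{s,t\}$ meets two districts of $R$, output "$X_s\perp\!\!\!\perp X_t\mid X_{V\setminus T}$ in $q$".
3. Otherwise, if $R$ has several districts, call LIST$(q[D],D,T)$ for each district $D\supseteq T$.
4. Otherwise, output "$X_R\perp\!\!\!\perp X_{V\setminus(R\cup\mathrm{pa}(R))}\mid X_{\mathrm{pa}(R)\setminus R}$ in $q$". If there is a childless $u\notin T$, choose one, and call LIST$(\Sigma_uq,R\setminus\{u\},T)$ and LIST$(q,R,T\cup\{u\})$.

Let $\mathcal L(\mathcal G)$ be the output of LIST$(p,V,\emptyset)$.

**Theorem 19.** *A compositional set $\mathcal F$ is contained in $\mathcal P_n(\mathcal G)$ if and only if every statement of $\mathcal L(\mathcal G)$ holds on $\mathcal F$. The list has $O(|V|^3)$ statements, and all its kernels can be obtained with $O(|V|^3)$ fixings in total.*

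*Proof.* Kernels derived from a member of $\mathcal P_n(\mathcal G)$ are nested by Lemma 4, so they satisfy the statements output in steps 2 and 4.

For the converse we prove the following by induction over the calls: if $T$ is admissible for $q$ on $\mathcal F$, and the output of LIST$(q,R,T)$ holds on $\mathcal F$, then $q$ is nested on $\mathcal F$.

Step 1 is Lemma 18, and step 2 is Lemma 17(iii). Step 3 follows from Lemma 4 when $T=\emptyset$, and from Lemma 17(ii) otherwise. In step 4, if every childless vertex is in $T$, then Definition 3(i) holds. If not, Lemma 17(i) and the first call show that $\Sigma_uq$ is nested. So $T\cup\{u\}$ is admissible, and the second call shows that $q$ is nested. The empty set is always admissible, so the claim applies to the initial call.

It remains to count. In the calls with $T=\emptyset$, the non-empty sets $R$ are distinct, and any two are disjoint or comparable. There are therefore $O(|V|)$ such calls, and each needs at most $|V|$ further fixings. When $T\ne\emptyset$, successive calls with the same $T$ form a chain in which $R$ decreases. Each chain has at most $|V|$ calls and $|V|$ fixings. Every call starts at most one chain with a larger $T$. So there are $O(|V|)$ chains with $|T|=1$ and $O(|V|^2)$ with $|T|=2$, while calls with $|T|=3$ stop at once. □

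## 6 INCLUSION IS DECIDABLE IN POLYNOMIAL TIME

We can now prove the main result.

**Theorem 20.** *Let $\mathcal H$ and $\mathcal G$ be ADMGs with vertex set $V$. Then $\mathcal P_n(\mathcal H)\subseteq\mathcal P_n(\mathcal G)$ if and only if, for every statement "$X_{B_1}\perp\!\!\!\perp X_{B_2}\mid X_C$ after $\sigma$" in $\mathcal L(\mathcal G)$, the set $C$ separates $B_1$ from $B_2$ in $\sigma(\mathcal H)$. This can be decided deterministically in time $O(|V|^6)$.*

*Proof.* Apply Theorem 19 to the compositional set $\mathcal P_n(\mathcal H)$, and Theorem 16 to each statement. For the algorithm, run LIST with the graph $\sigma(\mathcal H)$ in place of the kernel. There are $O(|V|^3)$ fixings, each costing $O(|V|^3)$, and $O(|V|^3)$ separation tests, each costing $O(|V|^2)$. □

When inclusion fails, the algorithm returns a specific constraint of $\mathcal G$ that $\mathcal H$ does not imply. Running it in both directions decides equivalence. Neither graph need be arid or maximal.

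## 7 EXAMPLES

Let $\mathcal G$ be the Verma graph, with edges $a\to b\to c\to d$, $a\to c$ and $b\leftrightarrow d$. The only non-trivial statement in $\mathcal L(\mathcal G)$ says that

$$\sum_{x_b}p(x_b\mid x_a)\,p(x_d\mid x_a,x_b,x_c)$$

does not depend on $x_a$. Equivalently, $X_a\perp\!\!\!\perp X_d\mid X_c$ after fixing $c$ given $\{a,b\}$.

**Example 21.** Let $\mathcal H$ have edges $c\to a\to b\leftrightarrow d$ and $c\to d$, so that the fixing conditions on descendants of $c$. Here $W=\{a,b,c\}$, and the only affected district is $\{a\}$. Apart from loops, the fixed graph is $a\to b\leftrightarrow d\leftarrow c$, in which $c$ separates $a$ from $d$. Hence $\mathcal P_n(\mathcal H)\subseteq\mathcal P_n(\mathcal G)$.

If we add $c\to b$ to $\mathcal H$, then $\{b\}$ is affected too. The arc $b\leftrightarrow d$ gives way to arrows into $d$ from $a$, $b$ and $c$, and the inclusion fails.

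**Example 22.** Add to $\mathcal G$ a baseline covariate $e$, with $c\leftrightarrow e\leftrightarrow d$. The treatment $c$ is no longer fixable in the sense of [11], but an analyst may still weight by an inverse propensity score.

With the score $p(x_c\mid x_a,x_b)$, the arc $c\leftrightarrow e$ is replaced by arrows into $e$, and $c$ still separates $a$ from $d$. With the score $p(x_c\mid x_a,x_b,x_e)$, the district $\{c,e\}$ is affected, and the fixed graph contains $a\to d$. By Theorem 16, the first weighting gives a valid independence constraint and the second does not.

**Example 23.** Take the DAG with $c\to b_1$ and $b_i\to a_i\leftarrow b_{i+1}$, for indices modulo four. Fixing $c$ given $\{a_1,\dots,a_4\}$ produces a chordless cycle of lines on $b_1,\dots,b_4$. Undirected edges thus arise even when there are no hidden variables.

## 8 DISCUSSION

We have given a graphical criterion for every generalized independence implied by a hidden variable DAG, whether or not the fixings involved are valid in that graph. With a cubic list of constraints, this decides inclusion of nested Markov models in polynomial time. The order among the models that a search over maximal arid graphs would visit can therefore be computed from the graphs alone.

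Section 5 does not use finiteness of the state spaces, and Gaussian distributions are compositional when each $\pi$ is Gaussian. By Theorem 35 of [14], the list $\mathcal L(\mathcal G)$ therefore also defines the linear structural equation model of the maximal arid projection of $\mathcal G$, within the positive definite matrices.

Theorems 16 and 20 quantify over all finite state spaces. A positive answer applies to each of them, but the distributions that witness a negative answer may need many states. We have not determined whether binary variables always suffice, nor have we treated inclusion on continuous state spaces. It also remains to be seen whether inclusion is generated by local changes to the graph, as it is for DAGs [1].

## References

[1] D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

[2] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43:625–648, 2016.

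[3] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A):2623–2656, 2018.

[4] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25(2):848–876, 2019.

[5] F. Freni, L. Henckel, and S. Weichwald. Verifying formulas for interventional distributions. arXiv:2607.13883, 2026.

[6] M. Frydenberg. The chain graph Markov property. *Scandinavian Journal of Statistics*, 17:333–353, 1990.

[7] Z. Hu and R. J. Evans. Faster algorithms for Markov equivalence. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence*, 2020.

[8] S. L. Lauritzen. Generating mixed hierarchical interaction models by selection. Technical report, Aalborg University, 1999.

[9] S. Lauritzen and K. Sadeghi. Unifying Markov properties for graphical models. *Annals of Statistics*, 46(5):2251–2278, 2018.

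[10] T. S. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30(1):145–157, 2003.

[11] T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1):334–361, 2023.

[12] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7:1393–1512, 1986.

[13] K. Sadeghi. Marginalization and conditioning for LWF chain graphs. *Annals of Statistics*, 44(4):1792–1816, 2016.

[14] I. Shpitser, R. J. Evans, and T. S. Richardson. Acyclic linear SEMs obey the nested Markov property. In *Proceedings of the 34th Conference on Uncertainty in Artificial Intelligence*, 2018.

[15] I. Shpitser, R. J. Evans, T. S. Richardson, and J. M. Robins. Introduction to nested Markov models. *Behaviormetrika*, 41(1):3–39, 2014.

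[16] M. Studený and R. R. Bouckaert. On chain graph models for description of conditional independence structures. *Annals of Statistics*, 26(4):1434–1495, 1998.

[17] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*, 2002.

[18] T. van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. In *Proceedings of the 40th Conference on Uncertainty in Artificial Intelligence*, 2024. arXiv:2406.09049.

[19] T. S. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990.
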